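# Long run selection in potential games with randomly disturbed payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In potential games, evolution with randomly disturbed payoffs ascends a perturbed potential function. We ask whether it maximizes this function in the long run. For smooth disturbances and state spaces of dimension at least two, we prove that it does so in all potential games with finitely many perturbed equilibria if and only if choice is logit, with one noise level for all agents. Under any other smooth disturbances, there is a potential game in which subsidizing a strategy takes its long run share from nearly one to nearly zero. Among analytic choice functions with uniformly continuous derivatives, logit is already singled out by symmetric two player common interest games, provided that there are at least three strategies.

*JEL classification:* C72; C73

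*Keywords:* Evolutionary game theory; Equilibrium selection; Logit choice; Law of demand

## 1. Introduction

Models of stochastic evolution require an assumption about the noise in agents' decisions. Since the modeler rarely knows much about this noise, it is important to learn which predictions depend on its form.

Hofbauer and Sandholm [12] show that convergence to equilibrium in potential games does not. In their model, revising agents choose best responses to randomly disturbed payoffs. To each disturbance distribution they associate a perturbed potential $\Pi$, which increases along the mean dynamic. When perturbed equilibria are finite in number, a large population spends nearly all of its time near local maximizers of $\Pi$.

In this paper, we ask for which disturbances the population finds a *global* maximizer. The question has observable content. If long run behavior maximizes $\Pi$, then it obeys the law of demand: in particular, a subsidy to a strategy cannot reduce its use.

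We prove that either property characterizes logit choice, assuming that disturbances are smooth and that the state space has dimension at least two. Outside the logit case the failure is complete. Given any two regions of the state space and any strategy, there is a potential game in which a subsidy to that strategy moves long run behavior from the first region to the second.

These games have highly nonlinear payoffs, so one might hope that random matching is better behaved. With two strategies it is: every symmetric, single peaked distribution of the disturbance difference leads to maximization of $\Pi$. Our main theorem shows that this is special to two strategies. With three or more, and for analytic choice functions with uniformly continuous derivatives, both properties fail in two player common interest games unless choice is logit. In particular, they fail in every probit model.

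The analysis rests on a formula for games in which $\Pi$ has two peaks joined by a nearly level ridge. There evolution approximately maximizes the integral $\int\beta\,d\Pi$ along the ridge, where $\beta$ measures the precision of choice at a given state and in a given direction. Only logit choice makes $\beta$ constant.

That logit evolution selects potential maximizers is known from Blume [3] and Sandholm [17, Chapters 11 and 12]. Other choice rules have been studied thoroughly in two strategy games, where the stationary distribution has a closed form; see Benaïm and Weibull [2], Blume [4], and Sandholm [18], who shows that different rules can select different equilibria. With more strategies, Myatt and Wallace [16] and Dokumacı and Sandholm [6] study probit choice as noise vanishes. For fixed noise, large deviations theory [5,9,19] reduces selection to control problems that can seldom be solved. Our contribution is a converse that covers general disturbances and multidimensional state spaces, and that needs only matching games.

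Three ideas in the proofs come from elsewhere. Landauer [15] and van Kampen [13] observed that a state dependent temperature changes the relative stability of equilibria, and $1/\beta$ plays the role of such a temperature. Dykman and Krivoglaz [7] reduce fluctuations near a bifurcation to one dimension. Our comparison of entry and exit times follows Freidlin and Wentzell [9] and Ellison [8].

Section 2 presents the model, and Section 3 derives the ridge formula. Section 4 states the selection theorems. Section 5 compares them with medium run predictions. Proofs appear in the Appendix.

## 2. The model

### 2.1. Potential games

There are finitely many populations. Population $p$ has integer mass $m^p$ and $n^p\ge2$ strategies, and $n=\sum_pn^p$. The set of states is
$$X=\Big\{x\in\mathbf R^n_+:\sum_ix_i^p=m^p\text{ for all }p\Big\}.$$
We write $X^\circ$ for its relative interior, $TX$ for its tangent space, and $d$ for its dimension. Gradients and Hessians are taken within $TX$.

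A $C^1$ payoff function $F:X\to\mathbf R^n$ is a *potential game* if its projection on $TX$ is the gradient of a function $f$. A *subsidy* is a vector $s\in\mathbf R^n$. The subsidized game $F+s$ has potential $f(x)+s\cdot x$.

A *matching game* has one population of unit mass and payoffs $F(x)=Ax+b$, with $A$ symmetric. Its payoff differences are those of random matching in the common interest game with entries $A_{ij}+b_i+b_j$.

### 2.2. Evolution with randomly disturbed payoffs

Population $p$ has $Nm^p$ members, each revising at rate 1. A revising agent adds a fresh draw from a distribution $\nu^p$ to his payoff vector $\pi$ and picks the largest component. Let $C_i^p(\pi)$ be the probability that he picks $i$, and let $\tilde B^p=C^p\circ F^p$. The state then jumps from $x$ to $x+(e^p_j-e^p_i)/N$ at rate $Nx_i^p\tilde B_j^p(x)$. This is the process of [12]. We denote its stationary distribution by $\mu^N$. Its mean dynamic is
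$$\dot x=v(x),\qquad v^p(x)=m^p\tilde B^p(x)-x^p.\tag{P}$$
The rest points of (P) are the *perturbed equilibria*, and form a compact set $PE(F)\subset X^\circ$.

We assume throughout that $\nu$ is *smooth*: each $\nu^p$ has a continuous, strictly positive density, and each $C^p$ is $C^\infty$. We call $\nu$ *logit* if there are constants $b_i^p$ and a single $\eta>0$ such that $C_i^p(\pi)$ is proportional to $\exp((\pi_i+b_i^p)/\eta)$.

By [11, Theorem 2.1], there is a function $V:X^\circ\to\mathbf R$ with positive definite Hessian whose gradient is the inverse of the map $\pi\mapsto(m^pC^p(\pi^p))_p$ from $TX$ onto $X^\circ$. Disturbances are logit exactly when $V-\eta E$ is affine for some $\eta>0$, where $E(x)=\sum_{p,i}x_i^p\log x_i^p$. By [12, Theorem 3.2], the *perturbed potential*
$$\Pi=f-V$$
is a strict Lyapunov function for (P), and its critical set is $PE(F)$.

Let $LR(F)$ be the closure of the union of the supports of the weak limit points of $\{\mu^N\}$. This is the smallest set to which the process converges in the long run, in the sense of [12]. Limit points are invariant under (P) [1,2], so $\varnothing\ne LR(F)\subseteq PE(F)$.

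We study *potential maximization*,
$$LR(F)\subseteq\arg\max\Pi,\tag{PM}$$
and the long run *law of demand*,
$$s\cdot(x'-x)\ge0\quad\text{for all }x\in LR(F),\ x'\in LR(F+s).\tag{LD}$$
If (PM) holds for both $F$ and $F+s$, adding the two optimality inequalities gives (LD).

## 3. Analysis of evolution along a ridge

### 3.1. The precision of choice

Let $M=D^2V$, $G=D^2E$, and $\Sigma=G^{-1}$, all viewed as operators on $TX$. The blocks of $\Sigma(x)$ are $\operatorname{diag}(x^p)-x^p(x^p)'/m^p$. Define the *precision* at state $x$ in direction $z\ne0$ by
$$\beta(x,z)=\frac{z\cdot M(x)z}{M(x)z\cdot\Sigma(x)M(x)z}.$$

To interpret this ratio, take one population of unit mass. The payoff change $q=Mz$ shifts choice probabilities by $z$, to first order. The numerator is the resulting change in the mean of $q_i$, where $i$ is the chosen strategy, and the denominator is the variance of $q_i$. Thus $\beta$ compares the responsiveness of choice with its randomness. Under logit choice, $\beta\equiv1/\eta$.

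**Lemma 3.1.** *Let $d\ge2$. If $\beta(x,z)$ is independent of $z$ for each $x$ in a connected open set, then $V-\eta E$ is affine on that set for some $\eta>0$.*

### 3.2. Ridges

Fix a constant $K$ and a compact interval $J$ containing 0. Consider a family of smooth potential games, each equipped with numbers $r>0$ and $\ell\in[\sqrt r,1]$ and a smooth curve $\gamma:\ell J\to X^\circ$. The curve is to be a ridge of $\Pi$ with length of order $\ell$, whose height varies by order $r^2$. Put
$$P(t)=\Pi(\gamma(t)),\qquad Q(t)=\int_0^t\beta(\gamma(u),\gamma'(u))\,P'(u)\,du .$$
We give states near the curve the coordinates $(t,y)$ defined by
$$x=\gamma(t)+y,\qquad y\cdot M(\gamma(t))\gamma'(t)=0.$$

Call a function on $J$ *double peaked* if its only critical points are two local maxima and a local minimum between them, all interior and nondegenerate, and if its values at the ends of $J$ lie below that local minimum. We require the following.

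**(R1)** The $C^3$ norms of $f$ and $\gamma$ are at most $K$, the components of $\gamma$ are at least $1/K$, and $|\gamma(t)-\gamma(t')|\ge|t-t'|/K$.

**(R2)** Along $\gamma$, we have $|\nabla\Pi|\le Kr^2/\ell$ and $|D^2\Pi\,\gamma'|\le Kr$. Moreover, $y\cdot D^2\Pi\,y\le-|y|^2/K$ whenever $y\cdot M\gamma'=0$.

**(R3)** Every perturbed equilibrium has coordinates with $t\in\ell J$ and $|y|\le Kr$.

**(R4)** The functions $u\mapsto r^{-2}Q(\ell u)$ belong to a fixed $C^2$-compact set of double peaked functions.

**Theorem 3.2.** *Under (R1)–(R4), there is a constant $C_0$ such that the following statements hold when $r$ is small enough.*

(i) *For each $x\in PE(F)$, there is a critical point $\bar t$ of $Q$ with $t(x)=\bar t+O(r\ell)$, $Q(t(x))=Q(\bar t)+O(r^3)$, and $\Pi(x)=P(\bar t)+O(r^3)$.*

(ii) *Each $x\in LR(F)$ satisfies $Q(t(x))\ge\max Q-C_0r^3$.*

The functions $P$ and $Q$ have the same peaks, but need not rank them in the same way. A descent in $\Pi$ is easier to accomplish where choice is imprecise, and $Q$ discounts it accordingly.

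## 4. Selection theorems

### 4.1. General potential games

**Theorem 4.1.** *Let $\nu$ be smooth.*

(i) *If $\nu$ is logit, then (PM), and hence (LD), hold among potential games with finitely many perturbed equilibria.*

(ii) *Suppose that $d\ge2$ and that $\nu$ is not logit. Let $O^-$ and $O^+$ be nonempty open subsets of $X$, and let $s$ be a subsidy that is not orthogonal to $TX$. Then there are a smooth potential game $F$ and a $\delta>0$ such that $LR(F)$ is a single point of $O^-$ and $LR(F+\delta s)$ is a single point of $O^+$. Both games have exactly three perturbed equilibria.*

Part (i) is essentially known [17]. We include a proof because the usual argument uses exact reversibility, which requires agents to account for their own effect on the state.

To see the force of part (ii), let $s$ reward one strategy. Choose $O^-$ so that almost everyone in the relevant population uses that strategy, and $O^+$ so that almost no one does. The subsidy then nearly eliminates the strategy it rewards. This can happen even when each population uses a logit rule, if their noise levels differ.

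The proof joins the two regions by a ridge along which $s\cdot x$ rises in directions of high precision and falls in directions of low precision. Then $\int\beta\,s\cdot d\gamma$ is positive, whatever the sign of $\int s\cdot d\gamma$.

### 4.2. Random matching

**Theorem 4.2.** *Consider one population of unit mass with $n\ge3$ strategies. Suppose that $\nu$ is smooth, that $C$ is real analytic, and that $DC$ is uniformly continuous. If $\nu$ is not logit, then:*

(i) *There is a nonempty open set of matching games in which $LR(F)$ is a single state that does not maximize $\Pi$.*

(ii) *There are a matching game $F$ and a subsidy $s$ for which (LD) fails.*

*All of these games have exactly three perturbed equilibria.*

The assumptions hold whenever the disturbance has an independent, nondegenerate normal component. No independence or symmetry across strategies is needed.

A matching game has a quadratic potential, so we can no longer draw a ridge at will. Instead, we choose the game so that $\Pi$ has a degenerate maximum, and split that maximum with a small subsidy. The two new peaks lie on a short ridge whose curvature we can vary. If precision changes along any such ridge, both properties fail. If it is stationary along all of them, then $V$ satisfies identities that force it to be an entropy.

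The restriction to $n\ge3$ cannot be dropped.

**Proposition 4.3.** *Consider one population of unit mass with two strategies and smooth disturbances. Then (LD) always holds. If the difference of the two disturbances has a symmetric density that is strictly decreasing on $\mathbf R_+$, then (PM) holds in every matching game.*

## 5. Contrasting the medium run and the long run

Suppose that a population is near a nondegenerate local maximizer of $\Pi$ when a small subsidy is introduced. In the medium run it follows the nearby equilibrium $x(s)$, whose derivative $(-D^2\Pi)^{-1}$ is positive definite. This response obeys the law of demand under all smooth disturbances. So does the long run response when $f$ is concave, since the only perturbed equilibrium then maximizes $\Pi$.

The failures found here arise from selection among equilibria. The ascent of $\Pi$ reflects the average response of choices to payoffs. Passage between peaks also depends on the variance of choices, and only logit choice keeps the two in a fixed proportion.

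Our results hold the disturbances fixed and construct games to suit them. They do not address the limit of vanishing noise in a fixed game. In Theorem 4.2 the competing equilibria are close together, and the subsidy may involve several strategies. We do not know how large the reversals can be in matching games, or whether analyticity is needed.

## Appendix

**Proof of Lemma 3.1.** The hypothesis gives $M=\beta M\Sigma M$, so $M=\eta(x)G$ with $\eta=1/\beta$. Since the third derivatives of $V$ and $E$ are symmetric, $(\partial_z\eta)Gw=(\partial_w\eta)Gz$ for all $z,w\in TX$. Taking $z$ and $w$ linearly independent shows that $\eta$ is constant. □

**Proof of Theorem 3.2.** Constants, including those in $O(\cdot)$, are uniform over the family. Limits in $N$ are taken with the game fixed. Write $h=\nabla\Pi$ and $a=r^2/\ell\le r^{3/2}$.

Since $x+v=(\nabla V)^{-1}(\nabla V(x)+h)$, on compact subsets of $X^\circ$ we have
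$$v=M^{-1}h+O(|h|^2),\qquad h\cdot v\ge c|h|^2.\tag{1}$$
Define
$$H(x,q)=\sum_{p,i,j}x_i^p\tilde B_j^p(x)\big(e^{q_j^p-q_i^p}-1\big).$$
For any $C^1$ function $\psi$, the generator $\mathcal L^N$ of the process satisfies
$$\mathcal L^Ne^{N\psi}=N\big(H(x,\nabla\psi)+o(1)\big)e^{N\psi}\tag{2}$$
uniformly. Substituting $\tilde B^p=(x^p+v^p)/m^p$ and expanding gives, for bounded $q$,
$$\begin{aligned}H&=q\cdot v+q\cdot\Sigma q+O\big(|q|^2(|q|+|h|)\big),\\ H_q&=v+2\Sigma q+O\big(|q|(|q|+|h|)\big).\end{aligned}\tag{3}$$

Fix $\lambda>0$ so small that $H(x,-\lambda h)<0$ whenever $h\ne0$ and all components of $x$ exceed $1/(2K)$. By (R2), $P(t)-\Pi(x)\ge|y|^2/(3K)-Ka|y|$ for small $y$. We can therefore fix $L>K$ so that, for small $r$,
$$\lambda\big(P(t)-\Pi(x)\big)>\max Q-\min Q\quad\text{when }|y|=Lr.\tag{4}$$
We work in the tube $|y|\le Lr$.

*Step 1: estimates in the tube.* Along $\gamma$, let $\mathbf n=M\gamma'/(\gamma'\cdot M\gamma')$ and $\sigma=\mathbf n\cdot\Sigma\mathbf n$. Then $\sigma$ is bounded above and away from zero, and $\sigma Q'=P'/(\gamma'\cdot M\gamma')$. Differentiating the identity $\mathbf n(t)\cdot(x-\gamma(t))=0$ gives $\nabla t=\mathbf n/(1-\mathbf n'\cdot y)$.

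The expansion $h=\nabla\Pi(\gamma)+D^2\Pi(\gamma)y+O(|y|^2)$ and (R2) yield
$$|h|=O(a+|y|),\qquad|y|=O(a+|h|),\qquad\gamma'\cdot h=P'+O(r|y|).$$
Combining these with (1), we obtain
$$\nabla t\cdot v=\sigma Q'+O(ra+r|h|),\qquad\nabla t\cdot\Sigma(x)\nabla t=\sigma+O(r).\tag{5}$$

At a rest point, therefore, $|y|=O(a)$ and $Q'=O(ra)$. By (R4), $t$ is within $O(r\ell)$ of a critical point $\bar t$ of $Q$. Since $P'$ and $Q'$ are $O(a)$, and $\Pi(x)-P(t)=O(a^2)$, part (i) follows.

Let $t_-<t_0<t_+$ be the critical points of $Q$. Reversing the curve if necessary, assume that $Q(t_+)=\max Q$. Let $x^*$ be a rest point whose coordinate $t^*$ is near $t_-$ or $t_0$. It suffices to show that $x^*\notin LR(F)$ when $Q(t_+)-Q(t^*)>C_0r^3$.

*Step 2: reaching the higher peak.* Let
$$\theta(t)=\max\{-Q'(t),0\}+C_1ra,\qquad\psi_1(x)=\int_{t^*}^{t(x)}\theta(u)\,du .$$
Follow the solution of $\dot x=H_q(x,\nabla\psi_1)$ from $x^*$. Provided that $C_1r\le1$, we have $\dot x=v+O(a)$, with a constant independent of $C_1$. Because $y\cdot M\gamma'=0$, the time derivative of $\frac12y\cdot M(\gamma(t))y$ is
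$$y\cdot h+O(a|y|+|y|^3)\le-c|y|^2+O(a|y|).$$
Thus $|y|$ and $|h|$ remain $O(a)$. By (3) and (5),
$$\dot t=\sigma(Q'+2\theta)+O(ra),\qquad H(x,\nabla\psi_1)=\theta\big[\sigma(Q'+\theta)+O(ra)\big].$$
For a large fixed $C_1$, both are positive, and $\dot t\ge ra$. Hence at some finite time $T$ the solution reaches a point $x^{**}$ with $t=t_+$ and $|y|=O(a)$.

Extend $\psi_1$ from a neighborhood of this path to $X$, keeping its gradient Lipschitz. Multiply the rate of each jump $x\to x'$ by $e^{N(\psi_1(x')-\psi_1(x))}$. By Kurtz's law of large numbers [14], the modified process follows the differential equation above on $[0,T]$ as $N\to\infty$. By (2), the density of the original path law with respect to the modified one is
$$\exp\Big(-N\Big[\psi_1(X_T)-\psi_1(X_0)-\int_0^TH\big(X_\tau,\nabla\psi_1(X_\tau)\big)\,d\tau+o(1)\Big]\Big).$$
Recall that $H\ge0$ along the path. It follows that for each neighborhood $O'$ of $x^{**}$ there is a neighborhood $O$ of $x^*$ such that, for large $N$ and all initial states in $O$,
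$$\Pr(X_T\in O')\ge e^{-Nc_1},\qquad c_1=\psi_1(x^{**})+r^3=Q(t^*)-Q(t_0)+O(r^3).\tag{6}$$

*Step 3: remaining there.* Define $\Psi$ by $\Psi(t_+)=0$ and
$$\Psi'=-\operatorname{sgn}(Q')\max\{|Q'|-C_2ra,\,0\}.$$
Let
$$\psi_2=\Psi(t)+r\big(P(t_+)-\Pi\big),\qquad\psi_3=\lambda\big(P(t_+)-\Pi\big).$$
Then $\psi_2=Q(t_+)-Q(t)+O(r^3)$ in the tube. Using (1), (3), (5), and $|\Psi'|=O(a)$, we find
$$H(x,\nabla\psi_2)\le-\sigma C_2ra|\Psi'|+Cr(a+|h|)|\Psi'|-cr|h|^2,$$
with $c$ and $C$ independent of $C_2$. Now $C|h||\Psi'|\le\frac c2|h|^2+O(a|\Psi'|)$. So for a large fixed $C_2$, we have $H(x,\nabla\psi_2)\le-\frac c2r|h|^2$. Thus for both $\psi_2$ and $\psi_3$, the value of $H$ is nonpositive, and is negative away from rest points.

Put $c_2=Q(t_+)-Q(t_0)-C_3r^3$. Let $W$ be the part of the tube where $t\ge t_0$ and $\max\{\psi_2,\psi_3\}<c_2$. By (4) and (R4), for a large fixed $C_3$ the closure of $W$ avoids the boundary of the tube, the section $t=t_0$, and all rest points except those near $t_+$. By Step 1, we can fix $C_4>0$ so that $\max\{\psi_2,\psi_3\}<C_4r^3$ at those rest points and at $x^{**}$.

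Let $g=e^{N\psi_2}+e^{N\psi_3}$. For large $N$, (2) shows that $\mathcal L^Ng\le0$ on the part of $W$ where $\max\{\psi_2,\psi_3\}\ge C_4r^3$, and that $\mathcal L^Ng\le Ne^{NC_4r^3}$ on the remainder. Upon exit from $W$, we have $g\ge e^{Nc_2}$. By Dynkin's formula, the probability of exit by time $\tau$, starting from a small neighborhood $O'$ of $x^{**}$, is at most
$$(2+N\tau)\,e^{-N(c_2-C_4r^3)}.$$
For $\tau_N=e^{N(c_2-2C_4r^3)}$ and large $N$, this is less than $\frac12$.

*Step 4: conclusion.* Take the set $O$ in (6) to be disjoint from $W$, and run the stationary process. For each integer $0\le j\le\tau_N/T$, consider the event that the state is in $O$ at time $jT$ and in $W$ throughout $[(j+1)T,(j+1)T+\tau_N]$. These events are disjoint, and each has probability at least $\frac12\mu^N(O)e^{-Nc_1}$. Therefore
$$\mu^N(O)\le\frac{2Te^{Nc_1}}{\tau_N}=2T\exp\Big(-N\big[Q(t_+)-Q(t^*)+O(r^3)\big]\Big).$$
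This proves part (ii). □

**Proof of Theorem 4.1(i).** Absorb the constants $b_i^p$ into $f$. Let $\pi^N$ be the distribution proportional to $e^{Nf(x)/\eta}/\prod_{p,i}(Nx_i^p)!$. By Stirling's formula, $N^{-1}\log\pi^N\to(\Pi-\max\Pi)/\eta$ uniformly.

Put $\xi=\log(\mu^N/\pi^N)$. For neighboring states $x$ and $x'=x+(e^p_j-e^p_i)/N$, define the flow $\Phi(x,x')=\mu^N(x)x_i^p\tilde B_j^p(x)$. The logit formula gives, uniformly,
$$\Phi(x,x')/\Phi(x',x)=e^{\xi(x)-\xi(x')+o(1)}.\tag{7}$$

Stationarity implies that $\Phi(x,x')\le\mu^N(x')\sum_pm^p$. Hence the functions $\xi/N$ are uniformly Lipschitz on compact subsets of $X^\circ$. They are also bounded there, since $\mu^N$ concentrates near $PE(F)$. Let $u$ be any subsequential limit. We claim that $u$ is constant.

If it is not, choose a value $\bar u$ of $u$ outside the finite set $u(PE(F))$. Let $\chi(\theta)=e^{-\kappa|\theta-N\bar u|}$, and let $\tilde\mu^N=\chi(\xi)\mu^N/Z$, with $Z$ a normalizing constant. Evaluating near a point where $u=\bar u$ shows that $Z\ge e^{-CN}$ for large $N$, with $C$ independent of $\kappa$. So for a large fixed $\kappa$, the mass that $\tilde\mu^N$ assigns to some neighborhood of $PE(F)$ vanishes.

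Let $\bar\chi$ be an antiderivative of $\chi$, and define flows $\tilde\Phi$ from $\tilde\mu^N$ as above. Summing over neighboring pairs, stationarity gives
$$\frac1Z\sum_{\{x,x'\}}\big(\Phi(x,x')-\Phi(x',x)\big)\big(\bar\chi(\xi(x))-\bar\chi(\xi(x'))\big)=0.$$
By (7), a term can be negative only if $\xi(x)-\xi(x')=o(1)$, so the negative terms total $o(1)$. A term with $|\xi(x)-\xi(x')|\ge\varepsilon$ is at least $c_\varepsilon(\tilde\Phi(x,x')+\tilde\Phi(x',x))$ for some $c_\varepsilon>0$. Such pairs therefore carry vanishing total flow. On all other pairs, $\tilde\Phi(x,x')/\tilde\Phi(x',x)=1+O(\varepsilon)$. We conclude that
$$\sum_{\{x,x'\}}|\tilde\Phi(x,x')-\tilde\Phi(x',x)|\to0.$$
Testing against continuous functions shows that $x_i^p\tilde B_j^p=x_j^p\tilde B_i^p$ for all $p,i,j$ on the support of any limit of $\tilde\mu^N$. This support thus lies in $PE(F)$, a contradiction.

So $u$ is constant, and $u\le0$ because $\mu^N\le1$ near maximizers of $\Pi$. Hence every interior state that does not maximize $\Pi$ has a neighborhood of exponentially small mass. □

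**Proof of Theorem 4.1(ii).** Choose distinct interior states $x^\pm\in O^\pm$.

*Step 1: the curve.* By Lemma 3.1, there is a state $x^0\ne x^\pm$ at which $\beta$ depends on the direction. Since $\beta$ is unchanged by rescaling $z$, there are $z_1,z_2\in TX$ with
$$s\cdot z_1=1,\qquad s\cdot z_2=-1,\qquad\beta(x^0,z_1)>\beta(x^0,z_2).$$
These vectors are linearly independent. On a small ball around $x^0$ that excludes $x^\pm$, we have $\inf\beta(\cdot,z_1)-\sup\beta(\cdot,z_2)=c>0$.

Fix a small $\varepsilon>0$ and an integer $j$. Starting from $x^0$, take the pair of steps $\varepsilon z_1/j$, $\varepsilon z_2/j$ a total of $j$ times. Then take the steps $2\varepsilon z_1/j$, $-\varepsilon(z_1+z_2)$, and $\varepsilon z_1/j$. This pattern contributes at least $c\varepsilon$ to $\int\beta\,s\cdot d\gamma$. Performing it $j$ times yields a simple polygonal path from $x^0$ to $x^0+3\varepsilon z_1$, lying in a fixed parallelogram, with integral at least $jc\varepsilon$.

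Join the ends of this path to $x^-$ and $x^+$ by fixed disjoint polygonal arcs outside the parallelogram. Take $j$ large, round the corners, and extend the ends slightly. We obtain a smooth embedding $\gamma:[-1,2]\to X^\circ$ with $\gamma(0)=x^-$, $\gamma(1)=x^+$, and $Y(1)>0$, where
$$Y(t)=\int_0^t\beta(\gamma,\gamma')\,s\cdot\gamma'\,du.$$

*Step 2: a level ridge.* Near its minimizer, $V=\text{const}+u^2+|w|^2$ in Morse coordinates $(u,w)\in\mathbf R\times\mathbf R^{d-1}$. Choose a smooth function $\zeta(u)\le u^2$ that vanishes on a short interval around 0, satisfies $u\zeta'(u)>0$ elsewhere, and equals $u^2$ outside a slightly longer interval. Let $\chi$ be a nonincreasing cutoff that equals 1 near 0 and has small support. The function
$$-V+\chi(|w|^2)\big(u^2-\zeta(u)\big)$$
has a segment as its critical set. Near that segment it equals $\text{const}-\zeta(u)-|w|^2$.

Any two smoothly embedded arcs in a connected manifold of dimension at least two are related by a compactly supported diffeomorphism [10, Chapter 8]. Transport the function and the coordinates by such a map. This gives a function $\Pi_0$ whose critical set is the image of $\gamma$, and for which $\Pi_0+V$ is smooth and compactly supported in $X^\circ$.

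*Step 3: the games.* Choose a smooth function $\varphi$ on $X$ with
$$\int_0^t\beta(\gamma,\gamma')(\varphi\circ\gamma)'\,du=-\kappa t^2(t-1)^2.$$
Consider the two games with perturbed potentials $\Pi_0+r^2(\varphi\pm s\cdot x)$. We may take them to differ by the subsidy $2r^2s$. For these games,
$$r^{-2}Q(t)=-\kappa t^2(t-1)^2\pm Y(t).$$
For a large fixed $\kappa$, these functions are double peaked. Their peaks are within $O(1/\kappa)$ of 0 and 1, and the second exceeds the first in height by $\pm Y(1)+O(1/\kappa)$.

As $r\to0$, all rest points approach the arc. None is near its ends, where the $u$-derivative of $\Pi$ points strictly inward. Along the rest of the arc, the equation $\partial_w\Pi=0$ has a smooth solution $w=O(r^2)$. Substituting it into $\Pi$ gives $P+O(r^4)$ in the $C^2$ norm, so there are exactly three rest points.

Conditions (R1)–(R4) now hold with $\ell=1$. By Theorem 3.2, the game with the minus sign selects the rest point near $x^-$, and the other game selects the one near $x^+$. □

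We prepare for Theorem 4.2 with three lemmas, in which its assumptions on $n$ and $C$ are in force. Let $\omega(x,z)\in TX$ represent the linear form $D^3V(x)[z,z,\cdot\,]$. Call $(x,z)$ a *cusp pair* if:

(a) $z\cdot\omega=0$, $\omega\ne0$, and $D^4V(x)[z,z,z,z]>0$;

(b) each of the two points where the line $x+\mathbf Rz$ meets the boundary of $X$ has just one zero component;

(c) $z\cdot\big(\nabla V(x+tz)-\nabla V(x)-tM(x)z\big)\ne0$ whenever $t\ne0$ and $x+tz\in X^\circ$.

These conditions are unchanged by rescaling $z$. We need two facts about the boundary.

**(B1)** *If $x$ approaches a state whose only zero component is $i$, and $z$ approaches a vector with $z_i\ne0$, then $|z\cdot\nabla V(x)|\to\infty$.*

Indeed, let $\pi=\nabla V(x)$, so that $C(\pi)=x$. Then $\max_l\pi_l-\pi_j$ stays bounded for $j\ne i$ and diverges for $j=i$.

**(B2)** *If $z$ has no zero component, then $z\cdot M(x)z\to\infty$ as $x$ approaches the boundary, locally uniformly in $z$.*

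Indeed, $M^{-1}=DC$ on $TX$, so the Cauchy–Schwarz inequality gives $z\cdot Mz\ge z_i^2/\partial_iC_i$. Since $C_i\ge0$ and $DC$ is uniformly continuous, $\partial_iC_i\to0$ as $C_i\to0$.

**Lemma A.1.** *The cusp pairs form a nonempty smooth hypersurface in $X^\circ\times(TX\setminus\{0\})$.*

**Proof.** The $z$-gradient of $z\cdot\omega$ is $3\omega$, so $\mathcal S=\{z\cdot\omega=0,\ \omega\ne0\}$ is a smooth hypersurface. The cusp pairs are open in $\mathcal S$. Only the persistence of (c) needs checking: it follows from Taylor's formula for $t$ near 0, from (B1) near the boundary, and from compactness in between.

For existence, let $z$ range over a small open set of vectors without zero components. Parametrize lines as $\xi+\mathbf Rz$, with $\xi$ in a fixed transversal hyperplane. For lines meeting $X^\circ$, let
$$m(\xi,z)=\min_t\ z\cdot M(\xi+tz)z.$$
By (B2), the minimum is attained, $m$ is locally Lipschitz, and $m(\cdot,z)$ is unbounded. So $\partial_\xi m$ exists and is nonzero on a set of positive measure. For $(\xi,z)$ in this set and any minimizer $x$, the first order condition and the envelope theorem give $(x,z)\in\mathcal S$.

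The map from $\mathcal S$ to the line parameters $(\xi,z)$ is singular exactly where $D^4V[z,z,z,z]=0$. By Sard's theorem, we can choose our line to be a regular value and to satisfy (b). Minimality then gives (a). It also shows that the expression in (c) is nondecreasing in $t$. By (a), this expression is strictly increasing near 0, so (c) holds. □

Fix a cusp pair $(x^0,z)$ with $|z|=1$. Let $S$ be a symmetric positive semidefinite operator on $TX$ with kernel $\mathbf Rz$. For $\kappa>0$, define the matching game
$$F^0(x)=\nabla V(x^0)+\big(M(x^0)-\kappa S\big)(x-x^0).$$
Let $k\perp z$ solve $\kappa Sk=-\omega$, and put
$$\beta_1=\frac d{dt}\beta(x^0+tz,\ z+tk)\Big|_{t=0}=D_x\beta\,z+D_z\beta\,k.\tag{8}$$

**Lemma A.2.** *For all sufficiently large $\kappa$, if $\beta_1\ne0$, then the conclusions of Theorem 4.2 hold.*

**Proof.** Write $x=x^0+tz+y$ with $y\perp z$, and let $V_4=D^4V(x^0)[z,z,z,z]$.

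*Step 1: for large $\kappa$, the only rest point of $F^0$ is $x^0$.* Rest points solve
$$\kappa Sy+R(x)=0,\qquad R(x)=\nabla V(x)-\nabla V(x^0)-M(x^0)(x-x^0).$$
Near $x^0$, we have
$$\begin{aligned}R&=\tfrac12t^2\omega+O(|t|^3+|t||y|+|y|^2),\\ z\cdot R&=\tfrac16V_4t^3+t\,\omega\cdot y+O(t^4+t^2|y|+|y|^2).\end{aligned}\tag{9}$$

Suppose that there are other rest points along a sequence $\kappa\to\infty$. Monotonicity of $\nabla V$ gives $\kappa\,y\cdot Sy\le(x-x^0)\cdot M(x^0)(x-x^0)$, so $y\to0$. Since $z\cdot R=0$, conditions (b) and (c) and fact (B1) force $x\to x^0$. Then $|y|=O(t^2/\kappa)$, so $t\ne0$. But now (9) gives $z\cdot R\ne0$ for large $\kappa$, a contradiction.

Let $g=-\omega\cdot k$, which is positive and of order $1/\kappa$. Fix $\kappa$ large enough that Step 1 applies and that $c_*=V_4/24-g/8>0$.

*Step 2: splitting the maximum.* For $w\in[1,2]$, bounded $\alpha$, and small $\varepsilon>0$, introduce the subsidy
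$$s=-\tfrac12\rho\varepsilon^2\omega+\alpha\varepsilon^4z,\qquad\rho=8c_*w^2/g.$$
By Step 1, the rest points of $F^0+s$ approach $x^0$ as $\varepsilon\to0$. By (9), they satisfy
$$y=\tfrac12(t^2+\rho\varepsilon^2)k+O(|t|^3+\varepsilon^3),\qquad4c_*t^3=O(\varepsilon^2|t|+t^4+\varepsilon^4).$$
Hence $t=O(\varepsilon)$ and $y=O(\varepsilon^2)$.

Set $t=\varepsilon u$ and $y=\varepsilon^2\hat y$. Then $\varepsilon^{-4}(\Pi(x)-\Pi(x^0))$ extends smoothly to $\varepsilon=0$, where it equals
$$-\tfrac\kappa2\hat y\cdot S\hat y-\tfrac12(u^2+\rho)\,\omega\cdot\hat y-\tfrac1{24}V_4u^4.$$
This is maximized over $\hat y$ at $\frac12(u^2+\rho)k$, with value $\text{const}-c_*(u^2-w^2)^2$. By the implicit function theorem, there are exactly three rest points. Denote the outer two by $x_-$ and $x_+$. They depend smoothly on the parameters.

The parameter $\alpha$ enters the rescaled function only through the term $\varepsilon\alpha u$. So for some smooth function $e$,
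$$\Pi(x_+)-\Pi(x_-)=\varepsilon^5\zeta+O(\varepsilon^6),\qquad\zeta=2w\alpha+e(w).\tag{10}$$
This estimate also holds after differentiation in $w$ and $\alpha$. From now on we use $(w,\zeta)$ as parameters.

*Step 3: selection.* Take $r=\varepsilon^2$, $\ell=\varepsilon$, $J=[-4,4]$, and
$$\gamma(t)=x^0+tz+\tfrac12(t^2+\rho\varepsilon^2)k.$$
By (9), $\nabla\Pi(\gamma(t))$ vanishes to third order in $(t,\varepsilon)$. Thus it is $O(\varepsilon^3)$, and its $t$-derivative $D^2\Pi\,\gamma'$ is $O(\varepsilon^2)$. Also $D^2\Pi=-\kappa S+O(\varepsilon)$ along $\gamma$. Moreover,
$$\varepsilon^{-4}P(\varepsilon u)=\text{const}-c_*(u^2-w^2)^2+O(\varepsilon),$$
together with derivatives in $u$, and
$$\beta(\gamma(t),\gamma'(t))=\beta_0+\beta_1t+O(\varepsilon^2),\qquad\beta_0=\beta(x^0,z).$$
Conditions (R1)–(R4) follow.

Let $t_\pm=\pm\varepsilon w+O(\varepsilon^2)$ be the peaks of $P$. We have
$$\int_{t_-}^{t_+}tP'(t)\,dt=4c_*\varepsilon^5\int_{-w}^wu^2(w^2-u^2)\,du+O(\varepsilon^6)=\tfrac{16}{15}c_*w^5\varepsilon^5+O(\varepsilon^6).$$
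Combining this with (10) and Theorem 3.2(i) yields
$$Q(t_+)-Q(t_-)=\beta_0\varepsilon^5(\zeta+\vartheta w^5)+O(\varepsilon^6),\qquad\vartheta=\frac{16c_*\beta_1}{15\beta_0}.\tag{11}$$
Replacing $z$ by $-z$ reverses the sign of $\beta_1$, so we may assume that $\vartheta>0$.

Since $r^3=\varepsilon^6$, Theorem 3.2(ii) shows that $LR\subseteq\{x_-,x_+\}$ for small $\varepsilon$, uniformly over bounded parameters. For fixed parameters and small $\varepsilon$, it gives $LR=\{x_+\}$ if $\zeta+\vartheta w^5>0$, and $LR=\{x_-\}$ if $\zeta+\vartheta w^5<0$.

*Step 4: the two failures.* At $(w,\zeta)=(1,-\vartheta/2)$, evolution selects $x_+$, although $\Pi(x_+)<\Pi(x_-)$. The estimates leading to this conclusion survive changes of size at most $\varepsilon^6$ in the coefficients of the game. This proves part (i).

Next move $(w,\zeta)$ linearly from $(2,-3\vartheta)$ to $(1,-2\vartheta)$ as a parameter $\lambda$ runs from 0 to 1, with $\varepsilon$ small and fixed. Evolution selects $x_+$ at the start and $x_-$ at the end. By the envelope theorem and (10),
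$$s'(\lambda)\cdot(x_+-x_-)=\frac d{d\lambda}\big[\Pi(x_+)-\Pi(x_-)\big]>0$$
throughout. Any partition of $[0,1]$ has consecutive points $\lambda<\lambda'$ such that $x_+(\lambda)$ and $x_-(\lambda')$ belong to the long run sets of their respective games. If the partition is fine enough, then
$$\big(s(\lambda')-s(\lambda)\big)\cdot\big(x_-(\lambda')-x_+(\lambda)\big)<0.$$
This proves part (ii). □

**Lemma A.3.** *Suppose that $\beta_1=0$ for every cusp pair, every $S$, and all sufficiently large $\kappa$. Then $\nu$ is logit.*

**Proof.** Fix a cusp pair $(x,z)$. Every $k_0\perp z$ with $\omega\cdot k_0<0$ solves $Sk_0=-\omega$ for some choice of $S$, and then $k=k_0/\kappa$. By (8), $D_x\beta\,z=0$ and $D_z\beta\,k_0=0$. Also $D_z\beta\,z=0$ by homogeneity. Hence $D_z\beta=0$. Differentiating the ratio that defines $\beta$, we find that $Mz=\beta M\Sigma Mz$, or equivalently
$$G(x)z=\beta(x,z)M(x)z.\tag{12}$$

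Now differentiate with respect to $x$ in direction $z$, denoting this derivative by a dot. The numerator of $\beta$ has derivative $z\cdot\dot Mz=z\cdot\omega=0$. By (12) and $\dot\Sigma=-\Sigma\dot G\Sigma$, the denominator has derivative
$$2\beta^{-1}z\cdot\dot Mz-\beta^{-2}z\cdot\dot Gz=\beta^{-2}\sum_iz_i^3/x_i^2 .$$
Since $D_x\beta\,z=0$, every cusp pair belongs to
$$\mathcal H=\Big\{(x,z)\in X^\circ\times(TX\setminus\{0\}):\sum_iz_i^3/x_i^2=0\Big\}.$$

The set $\mathcal H$ is an analytic hypersurface, because the $x$-derivative of its defining function in direction $z$ is $-2\sum_iz_i^4/x_i^3\ne0$. It is also connected. To see this, send each pair $(x,z)$ to $(\hat x,z)$, where $\hat x$ is the unique minimizer of $\sum_iz_i^2/\hat x_i$ on $(x+\mathbf Rz)\cap X^\circ$. This is a continuous map of the connected set $X^\circ\times(TX\setminus\{0\})$ onto $\mathcal H$.

By Lemma A.1, the cusp pairs form a nonempty open subset of $\mathcal H$. The function $V$ is analytic, since its gradient is the inverse of $C$. Hence (12) holds on all of $\mathcal H$.

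Take three strategies $i,j,l$, and consider the plane of vectors $z\in TX$ supported on them. When $x$ is the barycenter, the cubic defining $\mathcal H$ restricts to $3n^2z_iz_jz_l$ on this plane. Its three simple zero lines persist for all nearby $x$. By (12), $M^{-1}G$ then has three pairwise independent eigenvectors in the plane, and so acts on it as a scalar. These planes span $TX$, and any two are linked by a chain of planes sharing nonzero vectors. So $M^{-1}G$ is a scalar near the barycenter.

By Lemma 3.1, $V-\eta E$ is affine near the barycenter. By analyticity, it is affine everywhere. □

**Proof of Theorem 4.2.** Since $\nu$ is not logit, Lemma A.3 provides a cusp pair and an operator $S$ with $\beta_1\ne0$ for arbitrarily large $\kappa$. Lemma A.2 completes the proof. □

**Proof of Proposition 4.3.** Let $x$ be the share of strategy 1. Write $\tilde B_1=\Gamma(F_1-F_2)$, where $\Gamma$ is the distribution function of the disturbance difference, and let $\Lambda=\log(\Gamma/(1-\Gamma))$. The product formula for birth and death chains gives $N^{-1}\log\mu^N\to I-\max I$ uniformly, where
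$$I'(x)=\Lambda\big(F_1(x)-F_2(x)\big)-\log\frac x{1-x}.$$
Thus $LR(F)\subseteq\arg\max I$. A net subsidy to strategy 1 raises $I'$ strictly, so each new maximizer is at least as large as each old one. This proves (LD).

For the second claim, write $F_1-F_2=a(x-\frac12)+b$. By symmetry we may assume that $b\ge0$. The function $\Lambda$ is odd and increasing, and $V'=\Gamma^{-1}$ is strictly convex on $[\frac12,1)$. Since $I'$ and $\Pi'$ have the same sign, $I$ and $\Pi$ have the same unique maximizer on $[\frac12,1]$. If $b=0$, both functions are symmetric about $\frac12$. If $b>0$, both are strictly larger at each $x>\frac12$ than at $1-x$. In either case $\arg\max I=\arg\max\Pi$. □
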